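# Worst-case Information Leakage of Nash Equilibrium Synthesis with Partially Ordered Temporal Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who compute a Nash equilibrium by exchanging messages reveal something about their preferences. We ask how much they must reveal in the two-player terminating games of Probine, Kulkarni, and Topcu, where strategies are proper and preferences over $n$ temporal outcomes are private and partially ordered. We measure leakage by the mutual information between preferences and messages, and we assume that the players share no secret randomness. For protocols that may fail with probability $\delta$, we prove that the optimal leakage, in the worst case over games and priors, is $(1-\delta)n^2/4\pm O(n\log n)$ bits. To first order, no protocol beats stopping at once with probability $\delta$ and otherwise disclosing one player's entire order. The same formula holds for every class of partial orders, with $n^2/4$ replaced by the logarithm of the class size. We also determine the worst-case leakage, up to $\tilde O(n^{5/3})$ bits, for each fixed prior under which preferences are independent and the number of outcomes above each outcome is public. It is $1-\delta$ times the expected cost of the cheapest division of the outcomes between the players. The lower bounds use polynomial-size games with one nontrivial cycle and four extra outcomes whose positions are public.

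## I. Introduction

Agents that share an environment may need to agree on an equilibrium before they act. When their goals are private, agreement requires communication, and communication exposes those goals.

Probine, Kulkarni, and Topcu [1] study this tension in games on graphs with partially ordered temporal goals. For each outcome, their protocol asks both players where they can force something better. A player may answer STOP to protect a designated secret, such as a single comparison. This guarantee concerns one bit, whereas a partial order on $n$ outcomes can contain about $n^2/4$ bits.

We ask what happens to the remaining bits. Could another protocol keep most of them private, and how much does the option to stop help?

The answer depends on the restriction to proper strategies, which forbids a player from stalling forever. In an acyclic game, $O(n)$ bits of communication suffice [5]. We show that a single cycle, in which each player waits for the other to terminate, can force disclosure of as much information as an entire preference order contains.

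Our contributions are as follows.

- We give a protocol in which the players negotiate who describes their preferences at each outcome. For every game and every independent prior, it leaks at most $\Phi+\tilde O(n^{5/3})$ bits, where $\Phi$ is the expected cost of the best such division in hindsight (Theorem 1).
- For every independent prior with public ranks, we construct a game in which any protocol with failure probability $\delta$ leaks at least $(1-\delta)\Phi-\tilde O(n^{5/3})$ bits (Theorem 2). The rank of an outcome is the number of outcomes above it.
- For every class $\mathcal C$ of partial orders, we show that the worst-case leakage is $(1-\delta)\log|\mathcal C|\pm O(n\log n)$. For total orders it is $(1-\delta)n\log n\pm O(n\log\log n)$ (Theorem 3).

The lower bounds are information-theoretic, allow any number of rounds, and concern worst-case games with four extra outcomes. Under the priors we use, these games rarely have an equilibrium, so the leakage comes from the search and not from its result.

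### Related Work

**Preferences and games.** Equilibrium synthesis with commonly known preferences is studied in [2]–[4]. Our model comes from [1], which proves completeness and secret-hiding but gives no lower bounds. For determined two-player game forms, Gurvich's lexicographically safe strategies yield an equilibrium after a short exchange; see Gurvich and Naumova [5]. Games with proper strategies need not be determined.

**Privacy and communication.** Communication lower bounds for equilibria are known for normal-form games [6]–[8]. For example, pure equilibria of $N\times N$ games require $\Omega(N^2)$ bits [6], which is linear in the number of outcomes. Exact and approximate privacy of two-party protocols are studied in [9]–[11], and our leakage measure is the information cost used in [12]. We know of no earlier leakage bound for games on graphs with partial preferences. Secret keys shared by the players [13] and cryptographic assumptions lie outside our model.

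**Techniques.** We use several known ideas. The negotiation adapts online submodular minimization [14], [15], and the formula for $\Phi$ is modeled on Edmonds' polymatroid intersection theorem [16]. The lower bound uses two-source extractors in the sense of Chor and Goldreich [17]. It also uses Berkowitz's observation that monotonicity is no restriction on sets of a fixed size [18].

## II. Preliminaries

Logarithms have base 2, $n\ge2$, and all implied constants are absolute. We write $\gamma=n^{5/3}(\log n)^{1/3}$. For a real function $w$, we write $w(A)=\sum_{q\in A}w(q)$.

### A. Interaction Model

**Definition 1.** A *game* is a finite directed graph with an initial vertex. Each vertex has an owner in $\{1,2\}$, a label in a set of *outcomes*, and at least one outgoing edge. The owner of the current vertex either follows an edge or terminates, in which case the label is the outcome. A *sink* is a vertex whose only outgoing edge is a self-loop.

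The terminating product games of [1] have this form, with semi-automaton states as outcomes. Conversely, every game in Definition 1 arises from the semi-automaton that stores the most recent label.

**Strategies.** A strategy selects a move after each history that ends at one of the player's vertices. It is *proper* if no non-terminating play consistent with it visits that player's vertices infinitely often. Two proper strategies produce a terminating play.

### B. Preference Modeling

Let $X=\{u_1,\dots,u_n\}$. Player $i$ holds a preorder $E_i$ on $X$ with strict part $\succ_i$. The *closure* of $q\in X$ is
$$C_i(q)=\{u\in X:u\succ_i q\},$$
and the *rank* of $q$ is $|C_i(q)|$.

A *game over $X$* has labels in $X\cup\{\alpha,\beta,y,z\}$. The four *fallback outcomes* have public positions:
$$\beta\succ_1X\succ_1\alpha\succ_1y\succ_1z,\qquad \alpha\succ_2X\succ_2\beta\succ_2z\succ_2y .$$
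A game need not use them. In the terms of [1], there are $n+4$ semi-automaton states, and the prior fixes the positions of four of them.

## III. Problem Formulation

**Nash equilibrium.** A pair of proper strategies is an *equilibrium* if neither player has a proper deviation with a strictly preferred outcome. Whether a pair with outcome $q\in X$ is an equilibrium depends on the preferences only through $C_1(q)$ and $C_2(q)$. Given these two sets, the method of [1] constructs such an equilibrium if one exists.

**Protocols.** A mediator sends queries and the players reply. Each party may use its own independent coins. The transcript $T$ records all messages and the mediator's coins, and it takes countably many values. It determines the output, which is a proper strategy pair, NONE, or STOP. A reply depends only on its sender's preorder, coins, and earlier messages, so
$$\Pr[T=t\mid E_1,E_2]=f_1(t,E_1)\,f_2(t,E_2)\tag{1}$$
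for some functions $f_1,f_2$.

**Definition 2.** A protocol is *sound* if every pair it outputs is an equilibrium and it outputs NONE only when no equilibrium exists. It is *$\delta$-reliable* if, on every input that has an equilibrium, it outputs one with probability at least $1-\delta$.

Every privacy-preserving protocol in the sense of [1] is sound. A $\delta$-reliable protocol may fail by stopping or by erring.

**Leakage.** A *prior* is a commonly known product distribution $\mu=\mu_1\times\mu_2$ for $E=(E_1,E_2)$. The *leakage* of a protocol is $I(E;T)$. By (1), the preorders remain independent given $T$. Hence leakage also equals $I(E_1;T\mid E_2)+I(E_2;T\mid E_1)$, which is what the players learn about each other if they see the transcript. The rank of $q$ is *public* if $|C_1(q)|$ and $|C_2(q)|$ are each constant on the support of $\mu$.

**Problem 1.** Determine the least leakage of a $\delta$-reliable protocol in the worst case over games, both for a fixed prior and for a class of preferences.

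To state the answer, let $\iota_i(A)$ be the surprisal of player $i$'s closures on $A\subseteq X$:
$$\iota_i(A)=-\log\Pr_{E'\sim\mu_i}\big[E'\text{ and }E_i\text{ have the same closure at every }q\in A\big].$$
This is a random variable, and it increases with $A$. Put $\iota_i(q\mid B)=\iota_i(B\cup\{q\})-\iota_i(B)$.

**Definition 3.** For $R\subseteq X$, the *split cost* and its expectation are
$$\varphi_R=\min_{A\subseteq R}\big[\iota_1(A)+\iota_2(R\setminus A)\big],\qquad \Phi_R=\mathbb E[\varphi_R].$$

Throughout, $k=|R|\geq 1$. The quantity $\Phi$ of the introduction is $\Phi_X$.

## IV. Synthesis by Negotiated Disclosure

For each outcome, it suffices that one player discloses a closure, since the other can then test that outcome alone. The difficulty is that the best split depends on both preorders.

### A. Encoding Closures

Define $\ell_i(q\mid B)=\min\{n,\lceil\iota_i(q\mid B)\rceil\}$, with value $n$ if the relevant probability is zero. Given this value $\ell$ and the closures on $B$, at most $2^\ell$ candidates remain for $C_i(q)$. Indeed, if $\ell<n$, every candidate has conditional probability at least $2^{-\ell}$. Thus $\ell$ bits describe the closure.

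Surprisal need not be submodular, but the next lemma gives a substitute. For an ordering of $R$, let $R_{<q}$ be the set of outcomes before $q$. Define
$$\Delta_i=\max\Big[\sum_{q\in A}\iota_i(q\mid R_{<q})-\iota_i(A)\Big]\ \ge0,$$
where the maximum is over all orderings of $R$ and all $A\subseteq R$.

**Lemma 1.** $\mathbb E[\Delta_i]\le\log(2^kk!)$.

*Proof sketch:* For each ordering and each $A$, two raised to the bracketed quantity has expectation at most one. Full proofs of all results are in the appendix. □

### B. Negotiating a Split

**Algorithm 1** (negotiated disclosure on $R$). Let $r=\lceil(n/\log n)^{2/3}\rceil$ and $x^1(q)=1/2$ for all $q\in R$.

1. For $s=1,\dots,r$:
   - The mediator lists $R$ as $q_1,\dots,q_k$ in decreasing order of $x^s$, breaking ties by a fixed rule.
   - Player 1 sends $a^s(q_j)=\ell_1(q_j\mid\{q_1,\dots,q_{j-1}\})$ for all $j$.
   - Player 2 sends $b^s(q_j)=\ell_2(q_j\mid\{q_{j+1},\dots,q_k\})$ for all $j$.
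   - The mediator sets $x^{s+1}(q)$ to the point of $[0,1]$ nearest to $x^s(q)-\frac{a^s(q)-b^s(q)}{2n\sqrt r}$.
2. The mediator chooses a round $s$ and a prefix $A$ of its list that minimize $c=a^s(A)+b^s(R\setminus A)$.
3. Player 1 describes its closures on $A$ in list order. Player 2 describes its closures on $R\setminus A$ in reverse order. This step uses $c$ bits.

Let $N$ be the replies in step 1. Let $\bar a$ and $\bar b$ be the averages of $a^s$ and $b^s$ over rounds, and put $w(q)=\min\{\bar a(q),\bar b(q)\}$.

**Lemma 2.** The string $N$ has $O(\gamma)$ bits, and:

1. $c\le w(R)+O(\gamma)$;
2. $w(A)\le\iota_i(A)+\Delta_i+k$ for all $A\subseteq R$ and $i=1,2$;
3. $\mathbb E[w(R)]\ge\Phi_R-O(\gamma)$.

*Proof sketch:* Part 1 is a regret bound for gradient descent. Part 2 follows from the definition of $\Delta_i$. Part 3 holds because the algorithm's replies encode a split. □

**Theorem 1.** *For every prior and every game over $X$, there is a deterministic sound protocol that never stops and whose replies have expected total length at most $\Phi_X+O(\gamma)$. Consequently, for every $\delta\in[0,1]$, some sound $\delta$-reliable protocol leaks at most $(1-\delta)\Phi_X+O(\gamma)$ bits.*

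*Proof sketch:* Run Algorithm 1 on $X$, and let each player test the outcomes that the other disclosed. □

## V. Games That Force Disclosure

Fix a prior and a set $R\subseteq X$ of outcomes with public ranks $\rho_i(q)=|C_i(q)|$. We build a game in which $q\in R$ is an equilibrium outcome exactly when a random-looking function of $C_1(q)$ and $C_2(q)$ vanishes.

### A. From Test Graphs to Games

A *test graph* is a finite acyclic graph with a source that has outgoing edges. Some nodes without outgoing edges are *marked* with an element of $X$. Each edge may carry one *test* $(i,u)\in\{1,2\}\times X$. A path from the source to a node marked $q$ is *valid* if $u\notin C_i(q)$ for each test $(i,u)$ on it.

The associated game starts at the source and has the following vertices.

- There are vertices $c_1$ (owner 1, label $\alpha$) and $c_2$ (owner 2, label $\beta$), joined in both directions. This is the two-vertex waiting game of [1, Fig. 2].
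- A node with outgoing edges becomes a vertex with owner 2 and label $y$. A node marked $q$ becomes a sink with owner 2 and label $q$. Every other node is identified with $c_1$.
- An edge $e$ from $v$ to $v'$ becomes a path $v\to e_1\to e_2\to v'$. Here $e_1$ has owner 1 and label $z$, and $e_2$ has owner 2 and label $y$.
- If $e$ carries the test $(i,u)$, there is also a path $e_i\to d_e\to c_1$. The *probe* $d_e$ has owner $3-i$ and label $u$.

Apart from self-loops at sinks, the only cycle is $c_1\leftrightarrow c_2$.

**Lemma 3.** The equilibrium outcomes of this game are exactly the elements $q\in X$ for which a valid path ends at a node marked $q$.

*Proof sketch:* Either player can outwait a proper opponent in the cycle. A probe therefore gives player $i$ the threat of obtaining $u$, although no equilibrium ends there. □

### B. Evaluating a Random Function of the Closures

Let $P=n^2$ and $K=6n^5$, and choose a prime $p$ with $nK^2<p\le2nK^2$. For $\xi\in\mathbb F_p$ and $S\subseteq X$, define
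$$h_\xi(S)=\sum_{j:\,u_j\in S}\xi^{\,j-1}\in\mathbb F_p .$$
Given tables $M_{q,\xi}:\mathbb F_p^2\to\mathbb Z_P$ for $q\in R$ and $\xi\in\mathbb F_p$, set
$$F_q(S,S')=\sum_{\xi\in\mathbb F_p}M_{q,\xi}\big(h_\xi(S),h_\xi(S')\big)\in\mathbb Z_P .$$
Let $Z_q$ be the event $F_q(C_1(q),C_2(q))=0$. Put $Z=\bigcup_qZ_q$ and $Z'_q=Z_q\cap\bigcup_{q'\ne q}Z_{q'}$.

**Lemma 4.** For any tables, there is a test graph of size $n^{O(1)}$ with the following property. On the support of $\mu$, the equilibrium outcomes of its game are exactly the $q\in R$ for which $Z_q$ occurs.

*Proof sketch:* A path that tests $n-\rho_i(q)$ distinct outcomes is valid only if it tests exactly the complement of $C_i(q)$. Such a path can compute $h_\xi(C_i(q))$ as it goes. □

**Lemma 5.** The tables can be chosen so that:

1. for every $q\in R$, and all independent random sets $S,S'\subseteq X$ that take no value with probability above $1/K$,
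$$\frac{1-1/n}{P}\le\Pr[F_q(S,S')=0]\le\frac{1+1/n}{P};$$
2. $\mu(Z)\le5/n$, $\ \sum_q\mu(Z'_q)\le5k^2/P^2$, and $\ \mathbb E[\varphi_R\mathbf 1_Z]\le5k$.

*Proof sketch:* Uniformly random tables make $F_q$ fully independent on every $K\times K$ rectangle. □

Let $G$ be the game of Lemma 4 for these tables.

### C. Leakage Lower Bounds

We show that a transcript confines closures to short lists. Suppose a discrete random variable $V$ determines lists $L_{i,q}$ of subsets of $X$, for $i=1,2$ and $q\in R$. Define
$$A_i=\{q\in R:C_i(q)\in L_{i,q}\}.$$

**Lemma 6.** If every list has at most $\Lambda$ entries, then
$$I(E;V)\ge\mathbb E[\iota_1(A_1)+\iota_2(A_2)]-2k\log(\Lambda+1).$$

*Proof sketch:* The positions of the closures in the lists take few bits to specify. □

**Lemma 7.** Run a $\delta$-reliable protocol for $G$ on any product distribution $\mu'$ whose support lies in that of $\mu$. Then $T$ determines lists with at most $2nK$ entries such that, for each $q\in R$,
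$$\Pr[q\notin A_1\cup A_2]\le\delta+\frac2n+P\mu'(Z'_q)+\Pr[\text{the output has outcome }q].$$

*Proof sketch:* While both closures remain unpredictable, $Z_q$ keeps conditional probability about $1/P$. A protocol that often ends in this state misses the equilibrium too often. □

**Proposition 1.** Let $N$ be the transcript of a deterministic protocol, and let $w:R\to[0,n]$ be determined by $N$. Suppose $w(A)\le\iota_i(A)+D_i$ for all $A\subseteq R$ and $i=1,2$, where $D_1,D_2$ are nonnegative random variables. Then every $\delta$-reliable protocol for $G$ leaks at least
$$(1-\delta)\,\mathbb E[w(R)]-H(N)-\mathbb E[D_1+D_2]-O(n+k\log n).$$

*Proof sketch:* Apply Lemma 7 conditionally on $N$, and then apply Lemma 6. □

**Theorem 2.** *Let the $k$ outcomes in $R\subseteq X$ have public ranks under the prior $\mu$. There is a game over $X$, with $n^{O(1)}$ vertices and one cycle apart from self-loops at sinks, in which the following hold.*

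1. *An equilibrium exists with probability at most $5/n$.*
2. *Suppose a sound protocol outputs NONE. For each $q\in R$, there is a player $i$ for whom fewer than $6n^5$ values of $C_i(q)$ are consistent with the transcript and the prior.*
3. *Every sound protocol leaks at least $\mathbb E[\varphi_R\mathbf 1\{\text{output}\ne\mathrm{STOP}\}]-O(k\log n)$ bits.*
4. *Every $\delta$-reliable protocol leaks at least $(1-\delta)\Phi_R-O(\gamma)$ bits.*

*Proof sketch:* Parts 1–3 follow from Lemmas 4–6. For part 4, the weights computed by Algorithm 1 satisfy the hypothesis of Proposition 1. □

Theorems 1 and 2 give the answer for a fixed prior.

**Corollary 1.** If all ranks are public, then
$$\max_{\text{games over }X}\ \ \inf_{\delta\text{-reliable protocols}}I(E;T)=(1-\delta)\Phi_X\pm O(\gamma).$$

By part 1, the answer itself is nearly uninformative. A trusted party could report NONE, or an equilibrium outcome with its two closures. That report has entropy at most $1+\frac5n(2n+\log n)=O(1)$.

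**Remark 1.** Ranks can be made public by adding $2n$ outcomes. Add maximal outcomes $m_1,\dots,m_n$. For each $q$, add a minimal outcome $\hat q$ with closure $C_i(q)\cup\{m_1,\dots,m_{n-|C_i(q)|}\}$. Each $\hat q$ has rank $n$, and the closures of $q$ and $\hat q$ determine each other. Both the new outcomes $\hat q$ and the whole enlarged set therefore have split cost $\varphi_X$. So Theorems 1 and 2 match for every prior after this extension.

## VI. Leakage for Classes of Preferences

We now take the worst case over priors as well.

**Theorem 3.** *Let $\mathcal C$ be a nonempty set of partial orders on $X$.*

1. *For every prior on $\mathcal C\times\mathcal C$ and every game over $X$, some sound $\delta$-reliable protocol leaks at most $(1-\delta)\log|\mathcal C|+O(n)$ bits.*
2. *There are a prior on $\mathcal C\times\mathcal C$ and a game as in Theorem 2 in which every $\delta$-reliable protocol leaks at least $(1-\delta)\log|\mathcal C|-O(n\log n)$ bits. In the same game, every sound protocol that stops with overall probability $\delta$ obeys the same bound.*
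3. *If $\mathcal C$ is the set of all total orders, the error term in part 2 improves to $O(n\log\log n)$.*

*Proof sketch:* For part 1, player 1 discloses everything. For parts 2 and 3, we choose a large subclass on which ranks and description lengths are constant. □

Kleitman and Rothschild [19] showed that there are $2^{n^2/4+O(n)}$ partial orders on $n$ labeled points. Table I collects the resulting values.

**Table I.** Optimal leakage in worst-case games over $X$.

| Public knowledge about the preferences | Leakage in bits |
|---|---|
| Partial orders, worst prior | $(1-\delta)n^2/4\pm O(n\log n)$ |
| Total orders, worst prior | $(1-\delta)n\log n\pm O(n\log\log n)$ |
| Class $\mathcal C$, worst prior | $(1-\delta)\log\lvert\mathcal C\rvert\pm O(n\log n)$ |
| Fixed prior with public ranks | $(1-\delta)\Phi_X\pm O(\gamma)$ |

The bound for sound protocols applies to every protocol satisfying the privacy definition of [1]. In the worst case, such a protocol may protect its designated secret, but it can leak $o(n^2)$ bits only by stopping with probability $1-o(1)$.

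**Remark 2.** The cycle is essential. Replace the edge $c_2\to c_1$ by a self-loop. The game then has finite horizon, so its game form is determined, and [5, Theorem 1] applies to linear extensions of the strict preferences. Player 1 sends the outcome set of a lexicographically safe strategy. Player 2 names its best element $q$. Player 1 sends the outcome set of a strategy of player 2 that supports $q$ as an equilibrium. Changing one edge thus reduces the required leakage from about $n^2/4$ bits to $O(n)$.

**Example 1.** Negotiation can improve on every fixed split. Let $4$ divide $n$, and let half of the outcomes be maximal. Independently for each player and each other outcome, toss a fair coin. On heads, the closure is a fixed set of $n/4$ maximal outcomes. On tails, it is a uniformly random set of that kind.

Surprisal is additive here, and an unusual closure costs $n/2-O(\log n)$ bits. Up to $O(n\log n)$, disclosing both players' closures costs $n^2/4$, and every fixed split costs $n^2/8$. In contrast, $\Phi_X=n^2/16+O(n\log n)$, because the best split pays only where both closures are unusual.

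## VII. Conclusion

We determined how much players must reveal to synthesize an equilibrium in worst-case terminating games. For each outcome, one player must nearly disclose what it prefers to that outcome, and negotiation finds an almost cheapest way to share this burden. The option to fail with probability $\delta$ saves only a $\delta$ fraction of the leakage, up to the stated error terms.

Two questions remain open. We have not determined the exact value for fixed priors without public ranks, unless outcomes are added as in Remark 1. We also do not claim that the error term $\gamma$ is optimal.

## Appendix

We use one elementary inequality. Suppose $E$ lies almost surely in a set $\Omega(Y)$ determined by a discrete random variable $Y$. A distribution supported on $\Omega$ has relative entropy at least $-\log\mu(\Omega)$ with respect to $\mu$. Averaging over $Y$ gives
$$I(E;Y)\ge\mathbb E[-\log\mu(\Omega(Y))].\tag{2}$$

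### A. Synthesis Proofs

**Proof of Lemma 1.** Fix an ordering and a set $A$. Write $S=(S_q)_{q\in R}$ for a vector of closures, and write $\mu_i$ also for its distribution and marginals. By the chain rule,
$$\mathbb E\Big[2^{\sum_{q\in A}\iota_i(q\mid R_{<q})-\iota_i(A)}\Big]=\sum_{S}\mu_i(S_A)\prod_{q\notin A}\mu_i(S_q\mid S_{<q}),$$
where $S$ ranges over the support. Fix $S_A$ and sum out the other coordinates from last to first. Each sum is at most one, so the total is at most $\sum_{S_A}\mu_i(S_A)=1$.

Summing over orderings and sets gives $\mathbb E[2^{\Delta_i}]\le2^kk!$. Jensen's inequality finishes the proof. ∎

**Proof of Lemma 2.** The length of $N$ is $2kr\lceil\log(n+1)\rceil=O(\gamma)$.

*Part 1.* Fix $q$. Put $g^s=(a^s(q)-b^s(q))/n\in[-1,1]$ and $\eta=1/(2\sqrt r)$. For $x^*\in\{0,1\}$, projection onto $[0,1]$ gives
$$(x^{s+1}(q)-x^*)^2\le(x^s(q)-x^*)^2-2\eta g^s\,(x^s(q)-x^*)+\eta^2 .$$
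Summing over $s$ yields $\sum_sg^s(x^s(q)-x^*)\le\frac1{8\eta}+\frac{\eta r}2=\frac{\sqrt r}2$. Taking the better value of $x^*$, we obtain
$$\frac1r\sum_s\big[x^s(q)a^s(q)+(1-x^s(q))b^s(q)\big]\le w(q)+\frac n{2\sqrt r}.$$

Choose $s$ uniformly from the rounds and $\theta$ uniformly from $(0,1)$. The set $A=\{q:x^s(q)>\theta\}$ is a prefix of the list in round $s$. The expectation of $a^s(A)+b^s(R\setminus A)$ is the sum over $q$ of the left side above. Hence $c\le w(R)+kn/(2\sqrt r)=w(R)+O(\gamma)$.

*Part 2.* In every round, $a^s(q)\le\iota_1(q\mid R_{<q})+1$. Thus $a^s(A)\le\iota_1(A)+\Delta_1+k$ for every $A$. Average over $s$ and use $w\le\bar a$. For player 2, use the reversed orderings.

*Part 3.* Let $Y$ be the string of all replies in Algorithm 1. Earlier replies determine the length of each later reply, so the possible strings form a prefix-free code. Thus $H(Y)\le O(\gamma)+\mathbb E[c]$.

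The string $Y$ determines the chosen prefix $A$, player 1's closures on $A$, and player 2's closures on $R\setminus A$. By (2),
$$H(Y)\ge\mathbb E[\iota_1(A)+\iota_2(R\setminus A)]\ge\Phi_R .$$
Now apply part 1. ∎

**Proof of Theorem 1.** Run Algorithm 1 with $R=X$. Apply part 2 of Lemma 2 to a minimizing split in Definition 3. This gives $w(X)\le\varphi_X+\Delta_1+\Delta_2+2n$. By Lemma 1 and part 1 of Lemma 2, $\mathbb E[c]\le\Phi_X+O(\gamma)$.

The mediator forwards each disclosed closure to the other player. That player knows both closures of the outcome and reports in one bit whether it is an equilibrium outcome. If some report is positive, the mediator requests the missing closure for the first such outcome and constructs an equilibrium. The mediator can test the fallback outcomes itself, since the sets above them are public. If every test fails, it outputs NONE.

These steps add $O(n)$ bits and are correct on all inputs, including those outside the support of the prior. The replies determine the transcript and form a prefix-free code, so their expected length bounds the leakage. For the last claim, the mediator stops at the outset with probability $\delta$. ∎

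### B. Game Construction Proofs

**Proof of Lemma 3.** *Sufficiency.* Take a valid path ending at a node marked $q$. Both players follow the corresponding play, and player 2 terminates at its sink. Once a history leaves this play, each player terminates at the first opportunity. These strategies are proper.

A deviating player $i$ can terminate early, obtaining $y$ or $z$. It can enter a probe for a test $(i,u)$ on the path, where the opponent terminates with outcome $u$. Player 2 can also choose another edge $e$, in which case player 1 terminates at $e_1$ with outcome $z$. Looping at the sink still yields $q$. None of these outcomes is strictly preferred to $q$.

*Necessity.* Say that a player *persists* if, from some point on, it terminates only at its own sinks. Against a proper opponent the play then terminates. Otherwise it would remain in the cycle or in an opponent's sink, and visit the opponent's vertices infinitely often.

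A persistent deviation can be made proper without changing this play: terminate on all histories longer than the play. Moreover, if player $i$ persists and the play is in the cycle, it ends at $c_{3-i}$. That vertex carries player $i$'s top outcome.

Consider where an equilibrium play ends.

- It cannot end at a vertex labeled $z$. All such vertices are non-sinks owned by player 1. By persisting, player 1 obtains another outcome, and every other outcome is better. The same argument excludes $y$, using player 2.
- It cannot end at $c_i$, since player $i$ could persist and obtain its top outcome.
- It cannot end at a probe, since the owner could enter the cycle and persist.

So the play follows a path of the test graph to a node marked with some $q$. Suppose this path has a test $(i,u)$ with $u\succ_iq$. Player $i$ can enter the probe and persist, obtaining either $u$ or its top outcome. Both are strictly preferred to $q$, a contradiction. Hence the path is valid. ∎

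**Proof of Lemma 4.** For each $i$, $q$, and $\xi$, define a *reader*. Its nodes are triples $(j,m,v)$ with $0\le m\le j\le n$ and $v\in\mathbb F_p$, and its entry is $(0,0,0)$. For $1\le j\le n$, the node $(j-1,m,v)$ has two outgoing edges:

- an edge without a test to $(j,m,v+\xi^{j-1})$;
- an edge with test $(i,u_j)$ to $(j,m+1,v)$.

The *exit $v$* is the node $(n,n-\rho_i(q),v)$.

A path from the entry to an exit tests $n-\rho_i(q)$ distinct outcomes. Exactly that many outcomes lie outside $C_i(q)$. So exactly one such path passes all its tests, and it ends at exit $h_\xi(C_i(q))$.

Now create checkpoints $(q,\xi,\sigma)$ for $q\in R$, $\xi\in\{0,\dots,p\}$, and $\sigma\in\mathbb Z_P$. Join the source to each $(q,0,0)$. To each checkpoint with $\xi<p$, attach a fresh reader for $(1,q,\xi)$. To each exit $v$ of that reader, attach a fresh reader for $(2,q,\xi)$. Join each exit $v'$ of the latter to
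$$\big(q,\ \xi+1,\ \sigma+M_{q,\xi}(v,v')\big).$$
These connecting edges carry no tests. Mark $(q,p,0)$ with $q$, and mark no other nodes.

A valid path to the node marked $q$ exists exactly when $F_q(C_1(q),C_2(q))=0$. The graph has size $O(kPn^2p^3)=n^{O(1)}$. Lemma 3 completes the proof. ∎

**Proof of Lemma 5.** Choose all table entries independently and uniformly. Fix $q$ and two families $\mathcal S,\mathcal S'$, each consisting of $K$ subsets of $X$.

For distinct sets $S$ and $\tilde S$, the difference $h_\xi(S)-h_\xi(\tilde S)$ is a nonzero polynomial in $\xi$ of degree less than $n$. At most $(n-1)K(K-1)<p$ values of $\xi$ therefore cause a collision within either family. So some $h_\xi$ is injective on both families. For this $\xi$, the $K^2$ pairs in $\mathcal S\times\mathcal S'$ use distinct entries of $M_{q,\xi}$. The values of $F_q$ on these pairs are thus independent and uniform.

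By the Chernoff bound, the fraction of zeros lies outside $(1\pm1/n)/P$ with probability at most
$$2\exp\!\big(-K^2/(3n^2P)\big)=2e^{-2nK}.$$
There are at most $k2^{2nK}$ choices of $q,\mathcal S,\mathcal S'$. So with probability greater than $4/5$, no choice violates the estimate.

A distribution with all probabilities at most $1/K$ is a convex combination of uniform distributions on $K$-element families. Part 1 follows by averaging.

For a fixed input, the events $Z_q$ are independent over the choice of tables, each with probability $1/P$. The three quantities in part 2 therefore have expectations at most
$$k/P\le1/n,\qquad k^2/P^2,\qquad k\Phi_R/P\le k .$$
The last bound uses $\Phi_R\le\mathbb E[\iota_1(R)]\le kn$. By Markov's inequality, each quantity exceeds five times its bound with probability at most $1/5$. Some choice of tables satisfies all four requirements. ∎

### C. Leakage Proofs

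**Proof of Lemma 6.** Let $J$ record, for each $(i,q)$, the position of $C_i(q)$ in $L_{i,q}$, or zero if it is absent. Then $H(J)\le2k\log(\Lambda+1)$.

Let $Y$ consist of $A_1$, $A_2$, and each player $i$'s closures on $A_i$. Since $Y$ is a function of $(V,J)$,
$$I(E;V)\ge I(E;V,J)-H(J)\ge I(E;Y)-H(J).$$
The inputs with the closures recorded in $Y$ have prior probability $2^{-\iota_1(A_1)-\iota_2(A_2)}$. Apply (2). ∎

**Proof of Lemma 7.** All probabilities refer to $\mu'$. Put $\theta=1/(nK)$. Let $L_{i,q}$ contain each set that has probability greater than $\theta$ of being $C_i(q)$, either initially or given $T$. Each list has at most $2nK$ entries.

Fix $q$ and define three events:

- $O$ is the event $q\notin A_1\cup A_2$;
- $W$ is the event that both $C_1(q)$ and $C_2(q)$ take values of initial probability at most $\theta$;
- $B$ is the event that the output is not a strategy pair with outcome $q$.

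We have $O\subseteq W$. If $\mu'(W)<1/n$, the lemma follows. Otherwise each of the two independent events defining $W$ has probability at least $1/n$. Given $W$, the closures are then independent, and neither takes a value with probability above $1/K$. Lemma 5 gives
$$\mu'(W\cap Z_q)\le(1+1/n)/P .$$

On an input in $Z_q\setminus Z'_q$, an equilibrium exists and every equilibrium has outcome $q$. On such an input, $B$ has probability at most $\delta$. Therefore
$$\Pr[B\cap O\cap Z_q]\le\frac{\delta+1/n}{P}+\mu'(Z'_q).\tag{3}$$

Next, fix a transcript $t$. By (1), the closures are independent given $t$. Let $m_i$ be the conditional probability that $C_i(q)\notin L_{i,q}$, so that $\Pr[O\mid t]=m_1m_2$. We claim that
$$\Pr[O\cap Z_q\mid t]\ge\frac{m_1m_2-1/n}{P}.$$
If some $m_i<1/n$, the right side is negative. Otherwise, given $t$ and $O$, the closures are independent, and neither takes a value with probability above $n\theta=1/K$. The claim then follows from Lemma 5.

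The event $B$ is determined by $t$. Averaging the claim over transcripts in $B$ gives
$$\Pr[B\cap O\cap Z_q]\ge\frac{\Pr[B\cap O]-1/n}{P}.$$
Together with (3), this yields $\Pr[B\cap O]\le\delta+2/n+P\mu'(Z'_q)$. Adding the probability of the complement of $B$ proves the lemma. ∎

**Proof of Proposition 1.** Let $T$ be the transcript of the $\delta$-reliable protocol. Conditioned on any value of $N$, the prior is a product distribution by (1). Apply Lemma 7 to each of these distributions. We obtain lists determined by $V=(T,N)$.

Since $N$ determines $w$, and $w(q)\le n$,
$$\begin{aligned}\mathbb E\big[w(R\setminus(A_1\cup A_2))\big]&\le\Big(\delta+\frac2n\Big)\mathbb E[w(R)]+nP\sum_q\mu(Z'_q)+n\\&\le\delta\,\mathbb E[w(R)]+7k+n .\end{aligned}$$
The first line uses the fact that the output has at most one outcome. The second uses Lemma 5.

By hypothesis, $\iota_1(A_1)+\iota_2(A_2)\ge w(A_1\cup A_2)-D_1-D_2$. Lemma 6 now gives
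$$I(E;V)\ge(1-\delta)\mathbb E[w(R)]-\mathbb E[D_1+D_2]-O(n+k\log n).$$
Finally, $I(E;T)\ge I(E;V)-H(N)$. ∎

**Proof of Theorem 2.** Take the game $G$. Part 1 follows from Lemmas 4 and 5.

*Part 2.* Fix a transcript with output NONE and an outcome $q\in R$. Let $\mathcal S_i$ be the family of values of $C_i(q)$ with positive posterior probability. By (1), every pair in $\mathcal S_1\times\mathcal S_2$ has positive posterior probability. Soundness and Lemma 4 imply that $F_q$ has no zero on this product. If both families had at least $K$ members, their uniform distributions would contradict Lemma 5.

*Part 3.* On output NONE, set $L_{i,q}=\mathcal S_i$ whenever $|\mathcal S_i|<K$. Let all other lists be empty. By part 2, output NONE implies $A_1\cup A_2=R$, and hence $\iota_1(A_1)+\iota_2(A_2)\ge\varphi_R$. Lemma 6 gives
$$I(E;T)\ge\mathbb E[\varphi_R\mathbf 1\{\text{output}=\mathrm{NONE}\}]-O(k\log n).$$
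A sound protocol outputs a strategy pair only on $Z$, and $\mathbb E[\varphi_R\mathbf 1_Z]\le5k$. Part 3 follows.

*Part 4.* Apply Proposition 1 with the transcript $N$ and weights $w$ of Algorithm 1, and with $D_i=\Delta_i+k$. Lemmas 1 and 2 give
$$H(N)=O(\gamma),\qquad\mathbb E[D_i]=O(n\log n),\qquad\mathbb E[w(R)]\ge\Phi_R-O(\gamma).$$
Substituting these bounds completes the proof. ∎

**Proof of Theorem 3.** *Part 1.* The mediator stops at the outset with probability $\delta$. Otherwise player 1 sends the index of $E_1$ in $\mathcal C$, using an escape symbol and a full description if $E_1\notin\mathcal C$. Player 2 then reports NONE, or an equilibrium outcome together with its own closure there, using $O(n)$ bits.

*Part 2.* Start with the uniform distribution on $\mathcal C$. For each order, record the ranks of $u_1,\dots,u_n$ and the lengths $\ell(u_j\mid\{u_1,\dots,u_{j-1}\})$ of Section IV-A. A partial order is determined by its closures, so these lengths sum to at most $\log|\mathcal C|+n$.

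There are at most $(n+1)^{2n}$ records. Let $\mathcal C'$ be a largest subclass with a common record, and let $w(u_j)\le n$ be its common lengths. Then
$$\log|\mathcal C'|\ge\log|\mathcal C|-2n\log(n+1),\qquad w(X)\le\log|\mathcal C|+n .$$

Within $\mathcal C'$, the closures of $u_1,\dots,u_{j-1}$ leave at most $2^{w(u_j)}$ possibilities for the closure of $u_j$. Hence at most $2^{w(X\setminus A)}$ members of $\mathcal C'$ have prescribed closures on $A$.

Now let $\mu_1$ and $\mu_2$ be uniform on $\mathcal C'$. All ranks are public, and
$$\iota_i(A)\ge\log|\mathcal C'|-w(X\setminus A)=w(A)-D,\qquad D=w(X)-\log|\mathcal C'| .$$
Taking $A=\emptyset$ shows $D\ge0$, and the bounds above give $D=O(n\log n)$.

Take the game $G$ for $R=X$. Proposition 1, with constant $N$ and $D_1=D_2=D$, proves the claim for $\delta$-reliable protocols. Also, $\varphi_X\ge w(X)-2D\ge\log|\mathcal C|-O(n\log n)$ on every input in the support. Part 3 of Theorem 2 then proves the claim for sound protocols.

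*Part 3.* Put $g=\lceil\log n\rceil$, $k=\lfloor n/(g+1)\rfloor$, and $m=n-k$. Fix $R=\{q_1,\dots,q_k\}$. Each player independently puts $q_j$ in position $j(g+1)$ from the top, and arranges the other $m$ outcomes uniformly at random. The ranks in $R$ are public.

Given the closures of $q_1,\dots,q_{j-1}$, the closure of $q_j$ is uniform on $2^{w(q_j)}$ sets, where
$$w(q_j)=\log\binom{m-(j-1)g}{g}\le n .$$
Successive conditioning gives $\iota_i(A)\ge w(A)$ for all $A\subseteq R$. In particular, $\varphi_R\ge w(R)$.

Since $0\le m-kg\le g$ and $k\log n=O(n)$,
$$w(R)=\log\frac{m!}{(m-kg)!\,(g!)^k}\ge\log m!-(k+1)g\log g\ge\log n!-n\log\log n-O(n).$$
Take the game $G$ for this $R$. Apply Proposition 1 with constant $N$ and $D_1=D_2=0$, and apply part 3 of Theorem 2. Each loses only $O(n+k\log n)=O(n)$ further bits. ∎
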